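# When Should an LLM Cascade Go Back? Exact Conditions and a Tight Bound for One-Way Escalation

Claude

*Autonomous unpublished manuscript*

## Abstract

A budget-constrained cascade such as TREACLE may return an answer, re-query its current language model, or move along a sorted list. It never goes back. We ask what this restriction costs when successes are correlated through hidden question difficulty. With a correctness oracle, and models whose accuracy rises with price, we characterize when it costs nothing: added difficulty must hurt every model, and must hurt cheaper models proportionally at least as much. Under the Rasch model, a one-way cascade sorted by price is exactly optimal at every budget, even when agreement replaces the oracle, provided wrong answers do not coincide. With an oracle and arbitrary correlations, every fixed order retains a fraction $2-2\ln2\approx0.614$ of the optimal accuracy. This constant is tight for the accuracy-to-cost order, whereas a random order retains at least $4-2\sqrt e\approx0.703$.

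## 1 Introduction

Large language models (LLMs) differ in price by orders of magnitude, and cascades save money by trying cheap ones first. TREACLE, due to Zhang et al. [1], learns a cascade under a long-term budget. Its policy has three actions: answer, re-query the current (LLM, prompt) option, or advance in a list sorted by accuracy per unit cost. No action leads to an earlier option.

There are two reasons to want such an action. Each failure changes our belief about the question, so an option that was passed over may become the best one. Also, once an expensive model has answered, a cheap model looks like a good way to confirm the answer. Neither effect appears in the ordering result of [1], which assumes independent successes, one call per option, and an oracle. We therefore ask: ***When does a cascade lose nothing by never going back, and how much can it lose otherwise?***

We obtain three answers.

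- **An exact characterization.** With an oracle, the price-sorted cascade is optimal for all difficulty distributions, prices and budgets if and only if the success probabilities form a *graded* family. This includes the logistic and probit item response models with a common slope.
- **Optimality without an oracle.** For a class containing the Rasch model, returning to a cheap option for confirmation never helps. For every graded family, its benefit is limited to constant factors.
- **A tight worst case.** With an oracle and no assumption on correlations, the exact guarantee for the accuracy-to-cost order is $2-2\ln2$. No ordering rule has a worse guarantee, and shuffling the list has a better one.

After reviewing earlier work (§2), we give the model (§3), the results (§4), two hard instances (§5) and conclusions (§6).

## 2 Related Work

The closest work is [1]. Its Proposition 1 is the ratio rule familiar from scheduling and search [2, 3], and its Proposition 2 bounds the loss from stopping at the first repeated answer. For independent tests, the ratio rule also applies when several successes are required [4]. Mahmood [5] analyzes two LLMs with fixed success probabilities. Dekoninck et al. [6] use quality estimates to choose among unused models, and Bouchard [7] optimizes thresholds over price-ordered subsequences. Chen [8] tests empirically whether one can learn when to resample and when to reroute.

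With arbitrary correlations, ordering a cascade contains min-sum set cover. There, greedy achieves a factor 4 in cost and any smaller constant is NP-hard [9]. CopRoute [10] applies this to LLMs, and [11, 12] give approximation algorithms for richer correlated problems. Hellerstein, Plank and Schewior [13] show, for independent tests under an expected budget, that prunings of one fixed order lose only a constant factor in cost. We know of no earlier characterization or tight constant for the one-way restriction.

| | Correlated successes | Re-queries | Stopping by agreement | Expected budget | Guarantee for the order |
|---|---|---|---|---|---|
| [1, Prop. 1] | ✗ | ✗ | ✗ | ✗ | exact |
| [9, 10] | ✓ | ✗ | ✗ | ✗ | factor 4 in cost |
| [13] | ✗ | ✗ | ✗ | ✓ | constant factor in cost |
| **This paper** | ✓ | ✓ | ✓ | ✓ | Propositions 1–3 |

We use two classical tools: adjacent interchange [2] and the preservation of single crossing under monotone likelihood ratios [14]. The latter is also the standard route to monotone policies under partial observation [15].

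## 3 Problem Statement

There are $K$ options with costs $0<c_1\le\dots\le c_K$. A question has a hidden *profile* $p=(p_1,\dots,p_K)$, drawn from a known distribution $\mu$. Given $p$, calls are independent, and a call to option $k$ is correct with probability $p_k$.

**Feedback.** We consider two modes.

- In *oracle mode*, the policy learns whether each response is correct.
- In *consistency mode*, it sees only which responses are equal, and its answer must be one of the responses. Wrong responses never coincide. This is the case $\epsilon=0$ of [1, Def. 2], and Proposition 4 relaxes it.

**Policies.** A policy should stop at the first correct response in oracle mode, and at the first repeat in consistency mode. Until then there is only one possible history. Every deterministic adaptive policy therefore reduces to a finite *schedule* $\sigma=(\sigma_1,\dots,\sigma_n)$ of options. In consistency mode, the schedule also names a *fallback* call, whose response is returned if nothing repeats. The empty schedule skips the question.

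Let $\mathrm{cost}(\sigma)$ and $\mathrm{acc}(\sigma)=1-\mathrm{err}(\sigma)$ be the expected cost and accuracy. A general policy is a random schedule. It is *one-way* for an order $\pi$ if its schedules follow $\pi$, calling each option any number of times, possibly zero.

**Budget.** Let $A^*(B)$ be the supremum of the accuracy over all policies with expected cost at most $B$ per question. Define $A^\pi(B)$ in the same way for one-way policies. We write $A^\uparrow$ for the *price order* $1,\dots,K$. We write $A^{\rm rat}$ for the *ratio order* of [1], in which $\mathbb E[p_k]/c_k$ decreases. Schedule lengths are unbounded unless a cap $\Omega$ is mentioned.

## 4 Analysis of One-Way Cascades

We address three design questions. Appendix A contains the proofs.

***(1) When is going back useless?*** Let $\mathcal P$ be a set of profiles satisfying $0<p_1\le\dots\le p_K<1$.

**Definition 1.** A profile $q$ is *harder* than $p$ if
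$$\frac{p_1}{q_1}\ge\frac{p_2}{q_2}\ge\dots\ge\frac{p_K}{q_K}\ge1 .$$
The set $\mathcal P$ is *graded* if, of any two of its profiles, one is harder than the other. It is *strongly graded* if, in addition, $p_j(1-p_k)/p_k$ is nondecreasing with hardness whenever $j<k$.

For example, let $p_k=\Phi(b_k-\theta)$, where $b_1\le\dots\le b_K$ are abilities and $\theta$ is the difficulty. This family is graded for every increasing log-concave link $\Phi:\mathbb R\to(0,1)$.

It is strongly graded if also $\Phi(1-\Phi)\le\Phi'\le\Phi$. Indeed, as $\theta$ grows, $\ln p_j$ then falls at rate at most 1, while $\ln\frac{p_k}{1-p_k}$ falls at rate at least 1. This covers the logistic link, which gives the Rasch model [16], and the link $1-\exp(-e^x)$.

**Proposition 1.** *Let $\mu$ be any distribution on a graded set $\mathcal P$, and let $B\ge0$.*

- *(a) In oracle mode, $A^\uparrow(B)=A^{\rm rat}(B)=A^*(B)$.*
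- *(b) In consistency mode, $A^\uparrow(B)=A^*(B)$ if $\mathcal P$ is strongly graded.*
- *(c) In consistency mode, without that extra assumption, $1-A^\uparrow(2.82B)\le1.41\,(1-A^*(B))$.*

*Parts (a) and (b) also hold under any cap $\Omega$.*

**Proposition 2.** *If $\mathcal P$ is not graded, then in each mode there are nondecreasing costs, a distribution on two profiles of $\mathcal P$, and a budget with $A^\uparrow(B)<A^*(B)$.*

Gradedness is therefore necessary and sufficient in oracle mode.

In the item response examples, abilities need not increase with price, since an option that is both dearer and weaker than another can be discarded. Proposition 1 can also be applied conditionally on an observed context, such as a question embedding. Under the Rasch model, one price-sorted list is thus optimal even if the abilities and the difficulty distribution vary arbitrarily with the context. A new model is simply inserted at its price.

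***(2) How much can be lost without this structure?*** Now let $\mu$ be any distribution on $[0,1]^K$.

**Proposition 3.** *The following hold for every budget $B$.*

- *(a) In oracle mode, every order satisfies $A^\pi(B)\ge(2-2\ln2)A^*(B)$.*
- *(b) In oracle mode, drawing a uniformly random order for each question achieves $(4-2\sqrt e)A^*(B)$. So does some fixed order.*
- *(c) In consistency mode, every order satisfies $A^\pi(B)\ge A^*(B)/2$.*
- *(d) In neither mode does the ratio order guarantee a fraction larger than $2-2\ln2$.*

***(3) What if wrong answers sometimes agree?***

**Proposition 4.** *Suppose that on every question, any two calls agree with probability at most $\epsilon$ given that both are wrong. Let $\mathcal P$ be strongly graded, and allow at most $\Omega$ calls. At every budget, some price-sorted one-way policy that stops at the first repeat has accuracy within $3\binom\Omega2\epsilon$ of the best adaptive policy.*

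## 5 Hard Instances

Appendix B verifies both observations.

**Observation 1: One return can save an unbounded factor in budget.** For $N\ge2$, take costs $(1,N)$ and the following profiles.

| Profile | $(1,1)$ | $(N^{-2},1)$ | $(N^{-2},N^{-2})$ |
|---|---|---|---|
| Probability | $1-N^{-1}-N^{-2}$ | $N^{-1}$ | $N^{-2}$ |

In both modes $A^*(7)=1$, while $A^\pi(B)<1$ for both orders and all $B<N$. Difficulty is one-dimensional here, and the dearer option is always at least as accurate. Gradedness fails only because that option's advantage peaks at medium difficulty.

**Observation 2: The ratio order attains the worst case.** Take $N$ *specialist* options and $m=\lceil\sqrt N\rceil$ *common* options, each of cost $1/N$. Each option has its own type of question, on which it always succeeds and all other options fail. The type of specialist $i$ has probability
$$f_i=\ln\frac{N+i}{N+i-1}.$$
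The common types share the remaining probability $1-\ln2$ equally.

Finally, with probability $\eta=N^{-1/4}$, replace the question by a *decoy*. On a decoy, specialist $i$ succeeds with probability $\frac12+\frac{i}{2N}$ and common options fail. For a suitable budget, the oracle-mode ratio $A^{\rm rat}/A^*$ tends to $2-2\ln2$.

## 6 Conclusions

One-way escalation is justified when added difficulty hurts cheap options most. Under the Rasch model it is exactly optimal, with either an oracle or agreement as the stopping signal. Without such structure, the ratio order can lose about 39% of the attainable accuracy even with an oracle.

**Limitations.** We have not proved exact optimality in consistency mode for graded sets that are not strongly graded, nor tightness in Proposition 3(b) and (c). Our model differs from the implementation in [1]: the budget holds in expectation, options may be skipped, and response lengths are not used as signals. We ran no experiments.

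**Broader impact.** Gradedness concerns only per-question success rates, so designers can examine it before restricting a cascade's actions.

## Appendix A: Proofs

### A.1 When is going back useless?

**Setup.** For a multiset $M$ of calls, let $Z_M$ and $R_M$ be the probabilities, given $p$, of zero and of exactly one correct response. Put
$$(S_M,H_M)=\begin{cases}(Z_M,\;Z_M)&\text{in oracle mode},\\(Z_M+R_M,\;R_M)&\text{in consistency mode}.\end{cases}$$
Then $S_M$ is the probability of not having stopped, and
$$S_{M+k}=S_M-p_kH_M,\qquad \mathrm{cost}(\sigma)=\sum_i c_{\sigma_i}\,\mathbb E S_{\sigma_{<i}}.\tag{1}$$
The error is $\mathbb EZ_\sigma$ in oracle mode. In consistency mode with fallback $g$, it is $\mathbb E[(1-p_g)S_{\sigma-g}]$.

A function on $\mathcal P$ is called *increasing* if it is nondecreasing with hardness. On a graded set, every $Z_M$ is increasing. For $j<k$, let $\Delta_{kj}=p_k/c_k-p_j/c_j$.

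**Lemma 1.** *Let $\mathcal P$ be graded. Let $H>0$ and $W\ge0$ be bounded, with $W/H$ increasing. If $\mathbb E[\Delta_{kj}H]\ge0$, then $\mathbb E[\Delta_{kj}W]\ge0$.*

*Proof.* If $\Delta_{kj}$ is nowhere positive, it vanishes almost surely. Otherwise, since $p_k/p_j$ is increasing, every profile with $\Delta_{kj}>0$ is harder than every profile with $\Delta_{kj}<0$. Let $\rho\ge0$ be the infimum of $W/H$ over the former. Then $\Delta_{kj}(W-\rho H)\ge0$ everywhere. Take expectations. ∎

**Lemma 2.** *If $\mathcal P$ is strongly graded and $M\ne\emptyset$, then $R_{M+N}/R_M$ is increasing for every multiset $N$.*

*Proof.* Let $o_i=p_i/(1-p_i)$. We have $R_M=Z_M\sum_{i\in M}o_i$ and $R_{M+N}=R_MZ_N+Z_MR_N$. Hence
$$\frac{R_{M+N}}{R_M}=Z_N+\sum_{f\in N}\frac{Z_{N-f}}{\sum_{i\in M}o_i/p_f}.$$
It suffices to show that each $p_f/o_i=(1-p_i)\,p_f/p_i$ is increasing. For $i\le f$, both $1-p_i$ and $p_f/p_i$ are increasing. For $i>f$, this is the extra condition in Definition 1. ∎

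**Proof of Proposition 1(a) and (b).** It suffices to treat a finite cap, since the uncapped values are the limits as $\Omega\to\infty$.

*Step 1: Pricing the budget.* Fix an order $\pi$. Suppose that for every $\beta>0$, some schedule following $\pi$ minimizes
$$L=\mathrm{err}+\beta\,\mathrm{cost}$$
over all schedules. There are finitely many schedules, so the same holds for $\beta=0$.

The function $A^\pi$ is concave, nondecreasing and piecewise linear. It has a supporting line $x\mapsto\alpha+\beta x$ at $B$, with $\beta\ge0$. The inequality $\mathrm{acc}\le\alpha+\beta\,\mathrm{cost}$ holds for schedules following $\pi$, and hence for all schedules. Thus $A^*(B)\le\alpha+\beta B=A^\pi(B)$.

So fix $\beta>0$. Among the minimizers of $L$, choose $\sigma$ with the largest $\sum_i\sigma_i$ and, subject to that, the fewest inversions.

In consistency mode, the error given $p$ equals $S_\sigma-o_gZ_\sigma$. We may therefore take the fallback $g$ to be the last call to the highest option in $\sigma$.

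*Step 2: Changing one call.* Write $\sigma=(P,j,N)$, where the displayed call is not the fallback. Keep the fallback fixed. By (1), for every option $f$,
$$L(P,f,N)=L(P,N)-c_f\gamma_f,\qquad \gamma_f=\frac{\mathbb E[p_fW]}{c_f}-\beta\,\mathbb ES_P,$$
where
$$W=W_0+\beta\sum_i c_{N_i}H_{P+N_{<i}},\qquad W_0=\begin{cases}Z_{P+N}&\text{in oracle mode},\\(1-p_g)R_{P+N-g}&\text{in consistency mode}.\end{cases}$$
Deleting the call cannot lower $L$, so $\gamma_j\ge0$.

Suppose $\mathbb E[\Delta_{kj}W]\ge0$ for some $k>j$. Then $\gamma_k\ge\gamma_j$, and so $c_k\gamma_k\ge c_j\gamma_j$. This makes $(P,k,N)$ a minimizer with a larger sum, which is impossible. Hence
$$\mathbb E[\Delta_{kj}W]<0\quad\text{for every }k>j.\tag{2}$$

*Step 3: There is no descent.* Suppose that the first descent is $\sigma=(M,k,j,N)$, with $k>j$. Swapping these two calls preserves the error and the sum, and removes an inversion. It must therefore strictly raise the cost. By (1), the increase is $c_jc_k\,\mathbb E[\Delta_{kj}H_M]$, so
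$$\mathbb E[\Delta_{kj}H_M]>0.\tag{3}$$

Apply Step 2 with $P=(M,k)$. We claim that $W/H_M$ is increasing. In oracle mode, it is a nonnegative combination of products of factors $1-p_f$, so the claim holds.

In consistency mode, (3) forces $M\neq\emptyset$. All entries of $M$ are at most $k$, so the fallback is the displayed $k$ or lies in $N$. Hence $P+N-g$ contains $M$, as does each $P+N_{<i}$. Lemma 2 applies to every term of $W$, and $1-p_g$ is increasing, which proves the claim.

Lemma 1 and (3) now contradict (2). Thus $\sigma$ follows the price order.

*Step 4: The ratio order.* In oracle mode, $W$ itself is increasing at every position. Lemma 1 with $H=1$, together with (2), gives $\mathbb E\Delta_{kj}<0$ whenever $j$ occurs in $\sigma$ and $k>j$. So $\sigma$ also follows the ratio order. ∎

**Proof of Proposition 1(c).** An oracle can only lower a schedule's cost and error. By (a), it therefore suffices to convert a price-sorted oracle schedule $\sigma$ to consistency mode.

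Let $C=(2-\pi^2/6)^{-1}<2.82$. Draw $r\ge2$ with probability $C/(r^2(r-1))$; these probabilities sum to 1. Repeat each call of $\sigma$ a total of $r$ times in a row. The resulting schedule is price-sorted and interleaves $r$ independent runs of $\sigma$.

Suppose one run has had no success so far with probability $z$, given $p$. Then the probability of no repeat is at most $h_r(z)=z^r+r(1-z)z^{r-1}$, and
$$\sum_{r\ge2}\frac{h_r(z)}{r(r-1)}=\sum_{r\ge2}\Big(\frac{z^{r-1}}{r-1}-\frac{z^r}{r}\Big)=z.$$
It follows that $\mathbb E_r[r\,h_r(z)]=Cz$ and $\mathbb E_r[h_r(z)]\le Cz/2$. Apply the first relation before each stage and the second at the end. The cost grows by a factor of at most $C$, and the error by a factor of at most $C/2$. ∎

**Proof of Proposition 2.** We first find $x,y\in\mathcal P$ and $j<k$ with
$$x_k>y_k,\qquad x_k/x_j>y_k/y_j.\tag{4}$$
Suppose there are none. Take distinct $x,y$, and put $u_i=x_i/y_i$. After exchanging $x$ and $y$ if necessary, the last $u_i$ different from 1 exceeds 1. The failure of (4) says that $u_k>1$ implies $u_j\ge u_k$ for all $j<k$. So $u$ is nonincreasing and at least 1. Then $\mathcal P$ is graded, a contradiction.

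Choose $c$ with $y_k/y_j<c<x_k/x_j$, and put $\nu=2c/(y_k(1-x_k))$. Note that $1<c<\nu$. Give options $i\le j$ cost 1, options $j<i\le k$ cost $c$, and the remaining options cost $\nu$. Let $\mu$ be supported on $\{x,y\}$, with the positive mass at $y$ small enough that $\mathbb E[c/p_k]<\mathbb E[1/p_j]$. Set $w=1$ in oracle mode and $w=2$ in consistency mode.

*One-way schedules.* Let $C_a$ be the cost of the infinite schedule $j^ak^\infty$. We have
$$C_0=w\,\mathbb E[c/p_k]<w\,\mathbb E[1/p_j]=\lim_{a\to\infty}C_a.$$
So $C_{\min}=\min_aC_a$ is attained at a finite $a_*$.

We claim that every finite price-sorted schedule has $\mathrm{cost}+\nu\,\mathrm{err}\ge C_{\min}$. Stopping before the first option above $k$ does not increase this quantity. Neither does replacing options below $j$ by $j$, and options between $j$ and $k$ by $k$. It remains to consider $\sigma=j^ak^b$.

Its error is at least $(1-x_k)\mathbb ES_\sigma$. Appending $k^\infty$ adds cost at most $(2c/y_k)\mathbb ES_\sigma\le\nu\,\mathrm{err}(\sigma)$. This proves the claim.

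*A better schedule.* The cost of $j^{a_*}k^bj^\infty$ is
$$C_{\min}+\mathbb E\big[D_b(p)\,(1/p_j-c/p_k)\big],$$
where $D_b$ is the expected number of correct responses still needed after $a_*+b$ calls. The factor in parentheses is negative at $y$. Also,
$$D_b(y)\ge(1-y_j)^{a_*}(1-y_k)^b,\qquad D_b(x)\le2(b+1)(1-x_k)^{b-1}.$$
Since $x_k>y_k$, the cost is below $C_{\min}$ for large $b$. A sufficiently long finite prefix then has $\mathrm{cost}+\nu\,\mathrm{err}<C_{\min}$. Taking its cost as $B$ gives $A^\uparrow(B)<A^*(B)$. ∎

### A.2 How much can be lost without this structure?

**Lemma 3.** *Let $F:[0,T]\to[0,1]$ be nondecreasing, with $F(0)=0$ and $b=\int_0^T(1-F)>0$. Define*
$$G_1(t)=t-tF(t)+\int_0^tF,\qquad G_2(t)=t-\tfrac12tF(t),\qquad G_3(t)=t,$$
*and $(\kappa_1,\kappa_2,\kappa_3)=(2-2\ln2,\ 4-2\sqrt e,\ \tfrac12)$. Then, over random $\tau\in[0,T]$,*
$$\sup\{\mathbb EF(\tau):\mathbb EG_i(\tau)\le b\}\ge\kappa_iF(T).$$

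*Proof.* The supremum is a nonnegative, nondecreasing, concave function of the budget. So it equals $\alpha+\beta b$ for some $\alpha,\beta\ge0$ with $F\le\alpha+\beta G_i$. We may assume $\alpha<F(T)$. Then $\beta>0$, and we rescale time so that $\beta=1$.

Put $S=1-F$, $u=1-\alpha$ and $y_0=S(T)<u$. We claim that $S\ge s_i$, where
$$s_1(t)=u-\ln(1+t),\qquad s_2(t)=\frac{2u-t}{2+t},\qquad s_3(t)=u-t.$$
For $i=2,3$, this is a rearrangement of $F\le\alpha+G_i$. For $i=1$, that inequality reads
$$(1+t)S(t)\ge u-t+\int_0^tS,$$
and $s_1$ satisfies it with equality. Hence $d=S-s_1$ obeys $(1+t)d(t)\ge\int_0^td$. It follows that $(1+t)^{-1}\int_0^td$ is nondecreasing from 0, so $d\ge0$.

Let $t_i$ be the inverse of $s_i$. Since $s_i(T)\le y_0$, we have $T\ge t_i(y_0)$. Therefore
$$b\ge\int_0^{t_i(y_0)}s_i=\int_{y_0}^u y\,|t_i'(y)|\,dy.$$
The three integrands are $ye^{u-y}$, $2(1+u)y/(1+y)^2$ and $y$. Each increases on $[0,1]$, so
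$$1-u+\int_{y_0}^u y\,|t_i'(y)|\,dy-\kappa_i(1-y_0)$$
is concave in $y_0\in[0,u]$. It suffices to show that it is nonnegative at both endpoints.

At $y_0=u$ this is clear. At $y_0=0$, the first two terms sum, respectively, to
$$e^u-2u,\qquad 1-3u+2(1+u)\ln(1+u),\qquad 1-u+u^2/2.$$
These convex functions have minima $\kappa_1,\kappa_2,\kappa_3$, attained at $u=\ln2$, $u=\sqrt e-1$ and $u=1$. ∎

**Proof of Proposition 3.** For (a)–(c), it suffices by linearity to convert one nonempty schedule $\sigma$ without increasing its expected cost. In this proof, $c_i$ denotes the cost of call $i$, and $T=\sum_ic_i$.

*Oracle mode.* Sample all responses in advance. Let $f_i$ be the probability that call $i$ is the first correct one in $\sigma$. These events are disjoint. So any set $V$ of calls contains a correct response with probability at least $\sum_{i\in V}f_i$. Running a subset $U$ in any order thus has accuracy at least $\sum_{i\in U}f_i$, and cost at most
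$$\sum_{i\in U}c_i-\sum_{\substack{l,i\in U\\ l\text{ before }i}}f_lc_i.\tag{5}$$
Both bounds are equalities for $\sigma$ itself.

Relabel the calls so that $f_i/c_i$ is nonincreasing. Then $f_lc_i\ge f_ic_l$ for $l<i$. Let $F$ linearly interpolate the points $(\sum_{l\le i}c_l,\sum_{l\le i}f_l)$, starting at the origin. Put $D=\frac12\sum_if_ic_i$. Then $F(T)=\mathrm{acc}(\sigma)$, and
$$\mathrm{cost}(\sigma)\ge T-\sum_{l<i}f_lc_i=\int_0^T(1-F)+D.\tag{6}$$

For $t=c_1+\dots+c_{m-1}+xc_m$ with $x\in[0,1]$, select the first $m-1$ calls, and select call $m$ with probability $x$. The accuracy is at least $F(t)$. Let $c_i',f_i'$ be $c_i,f_i$ multiplied by the selection probability, and put $D'=\frac12\sum_if_i'c_i'\le D$. Then
$$\sum_{l<i}f_l'c_i'=\int_0^tF-D',\qquad \sum_{l<i}f_i'c_l'=tF(t)-\int_0^tF-D'.$$

In every order, the expected amount subtracted in (5) is at least the second sum. So the cost is at most $G_1(t)+D$. Lemma 3 and (6) give (a).

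For (b), order the options uniformly at random, and order calls to the same option by their new labels. Whenever $l<i$, call $l$ precedes call $i$ with probability at least $\frac12$. The expected amount subtracted is at least the average of the two sums, so the cost is at most $G_2(t)+D$. Apply Lemma 3 and (6). The accuracy does not depend on the order, and some fixed order has at most the average cost for the whole policy. This proves (b).

*Consistency mode.* Keep the original labels. For $t<T$, let $F(t)$ be the probability of a repeat in the longest prefix whose costs sum to at most $t$. Put $F(T)=\mathrm{acc}(\sigma)$. Then $\mathrm{cost}(\sigma)=\int_0^T(1-F)$.

Sorting that prefix by $\pi$, and keeping the fallback when $t=T$, gives accuracy at least $F(t)$ at cost at most $G_3(t)$. Lemma 3 gives (c). Part (d) is proved in Appendix B. ∎

### A.3 What if wrong answers sometimes agree?

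**Proof of Proposition 4.** Put $\delta=\binom\Omega2\epsilon$. We may assume $\delta<1$. The symbols $\mathrm{cost}$, $\mathrm{acc}$ and $A^*$ continue to refer to the model without coincidences.

The behavior of a deterministic policy while all responses are distinct defines a schedule $\sigma$. Sample its responses in advance. Given the question and which responses are correct, the wrong responses are all distinct with probability at least $1-\delta$. So the policy's true cost is at least $(1-\delta)\,\mathrm{cost}(\sigma)$, and its true accuracy is at most $\mathrm{acc}(\sigma)+\delta$.

The true optimum is therefore at most
$$A^*\big(B/(1-\delta)\big)+\delta\le A^*(B)+2\delta.$$
The last inequality follows by skipping each question with probability $\delta$.

Now run the policy of Proposition 1(b), stopping at the first repeat. Coincidences only make it stop earlier, and they lower its accuracy by at most $\delta$. ∎

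## Appendix B: Verification of the Hard Instances

**Observation 1.** The schedule $(1,1,2,2,1,1,1,\dots)$ costs at most
$$2+2N(N^{-1}+N^{-2})+N^{-2}\cdot2N^2\le7,$$
and the errors of its prefixes tend to 0.

For a one-way schedule, let $h$ be its accuracy on the third profile. We claim that $\mathrm{cost}\ge Nh$. This is clear if the schedule starts with option 2. Otherwise it has the form $1^a2^b$. Let $n_1,n_2$ be the expected numbers of calls to the two options on the third profile. Counting correct responses gives $h\le(n_1+n_2)/N^2$.

The second profile also receives $n_1$ calls to option 1 in expectation. Hence
$$\mathrm{cost}\ge N^{-1}n_1+N^{-2}\cdot Nn_2\ge Nh.$$
So $1-A^\pi(B)\ge N^{-2}(1-B/N)$. ∎

**Observation 2 and Proposition 3(d).** We have $0\le f_i-f_{i+1}\le N^{-2}$, while the decoy favors specialist $i+1$ over specialist $i$ by $\eta/(2N)$. Each specialist has mean accuracy at least $\eta/2$, and each common option has mean accuracy at most $N^{-1/2}$. For large $N$, the ratio order is therefore $N,N-1,\dots,1$, followed by the common options.

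Consider a schedule in this order, and let $U$ be the set of specialists it calls. Conditioned on no decoy,
$$\mathrm{acc}\le1-\ln2+\sum_{l\in U}f_l,$$
$$\mathrm{cost}\ge\frac1N\sum_{i\in U}\Big(1-\sum_{l\in U,\,l>i}f_l\Big)\ge\sum_{l\in U}\frac{1-(l-1)f_l}{N}\ge\sum_{l\in U}f_l.$$
The last step uses $f_l\le1/(N+l-1)$. Including the decoy, we get $A^{\rm rat}(B)\le1-\ln2+B+\eta$.

Now call the common options first, followed by specialists $1,\dots,N$. This schedule has accuracy at least $1-\eta$, and its cost $B_N$ satisfies
$$B_N\to\int_0^1\ln\frac2{1+t}\,dt=1-\ln2.$$
Hence $\limsup_N A^{\rm rat}(B_N)/A^*(B_N)\le2-2\ln2$, matching Proposition 3(a).

For consistency mode, halve all costs and let the good schedule call each option twice in a row. For a schedule in the ratio order, let $U$ be the set of specialists called at least twice. The cost bound is unchanged. The fallback adds at most $\max_if_i\le1/N$ to the accuracy bound, so the same limiting upper bound holds. ∎
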